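\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\LARGE\textsf{Beckner's inequality and bi-Lipschitz transport for convolution measures with density in $\G_\lambda$, $\lambda>1$, on abstract Wiener spaces}
\end{center}

\vspace*{.2in}

\begin{abstract}
Let $\mu$ be the Gaussian measure of an abstract Wiener space and let $\nu$ be a probability measure such that $\mu\star\nu$ has a density in the space $\G_\lambda$ for some $\lambda>1$. Under this hypothesis Da Pelo, Lanconelli and Stan proved a weak form of Beckner's inequality, written with a product of Wick type. We prove that $\mu\star\nu$ is in fact the image of $\mu$ under a Cameron--Martin perturbation of the identity which is bi-Lipschitz along the Cameron--Martin space. Its constant depends only on $\lambda$ and on the norm of the density. The classical Beckner inequalities, Gaussian isoperimetry and Pisier's vector-valued inequality follow, up to that constant. The measure $\nu$ may vanish on every translate of the Cameron--Martin space. The theorem fails for $\lambda=1$, and its hypothesis is necessary up to a dilation of $\nu$. We also show that the Wick-type inequality holds on trigonometric polynomials for every $\nu$, and we find the least variance of the Gaussian factor for which this remains true.
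\end{abstract}

\section{Introduction}

Beckner's inequality \cite{Beckner} states that the Gaussian measure $\mu$ of an abstract Wiener space $(H,W,\mu)$ satisfies, for $1\le p\le 2$,
\begin{equation}\label{beckner}
\int_W f^2d\mu-\Big(\int_W|f|^pd\mu\Big)^{2/p}\le(2-p)\int_W\|Df\|_H^2d\mu .
\end{equation}
The case $p=1$ gives the Poincar\'e inequality, and the limit $p\to2$ gives the logarithmic Sobolev inequality.

Da Pelo, Lanconelli and Stan \cite{DLS} looked for an analogue for a convolution $\rho=\mu\star\nu$. They use products $\circ_\alpha$ that join the Wick product ($\alpha=0$) to the ordinary one ($\alpha=1$). Their main theorem says that, if $0<\alpha\le1$ and $\xi=d\rho/d\mu$ belongs to $\G_{\sqrt{2/(1+\alpha)}}$, then
\begin{equation}\label{dls}
\int_W f^2d\rho-\int_W f\circ_\alpha f\,d\rho\le(1-\alpha)\int_W\|Df\|_H^2d\rho,\qquad f\in\mathbb D^{1,3+\alpha}.
\end{equation}
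The notation is recalled in Section 2. Both sides vanish for $\alpha=1$, so in every nontrivial case the hypothesis has the form
\begin{equation}\label{hyp}
\rho=\mu\star\nu=\xi\,\mu,\qquad \|\xi\|_{\G_\lambda}\le M<+\infty,\qquad\lambda>1 .
\end{equation}
It is pointed out in \cite{DLS} that the limit of (\ref{dls}) as $\alpha\to0$ is weaker than the Poincar\'e inequality for $\rho$.

\medskip
Our purpose is to draw a much stronger conclusion from the same hypothesis. We prove in Theorem \ref{main} that, under (\ref{hyp}), the measure $\rho$ is the image of $\mu$ under a bijection $T$ of a set of full measure such that $T(w)-w\in H$ and
\begin{equation}\label{bilip}
L^{-1}\|k\|_H\le\|T(w+k)-T(w)\|_H\le L\|k\|_H,\qquad k\in H .
\end{equation}
The constant $L$ depends only on $\lambda$ and $M$; we do not try to optimize it. It follows that $\rho$ satisfies (\ref{beckner}) itself, for all $p$, with the right hand side multiplied by $L^2$. The map also transfers Gaussian isoperimetry, Poincar\'e inequalities with values in any Banach space and, in finite dimension, bounds on all the eigenvalues.

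Three further results describe the role of (\ref{hyp}).
\begin{itemize}
\item It is necessary up to scale. If $\mu\star\nu$ is the image of $\mu$ under a map as above, then (\ref{hyp}) holds after $\nu$ is dilated by a small factor (Theorem \ref{converse}).
\item The value $\lambda=1$ cannot be allowed, even on the real line (Proposition \ref{endpoint}).
\item Inequality (\ref{dls}) does not need it. On trigonometric polynomials (\ref{dls}) holds for every $\nu$, and the variance of the Gaussian factor can be lowered to $(1-\alpha)/2$ but no further (Proposition \ref{wick}).
\end{itemize}

Logarithmic Sobolev inequalities for Gaussian convolutions on $\R^n$ were studied by Zimmermann \cite{Z}, Wang and Wang \cite{WW}, and Bardet, Gozlan, Malrieu and Zitt \cite{BGMZ}. Chen, Chewi and Niles-Weed \cite{CCN} obtained dimension-free constants when $\iint e^{c|y-y'|^2}d\nu\, d\nu$ is finite for some $c>1$. For $\nu$ with bounded support, Mikulincer and Shenfeld \cite{MS} proved a dimension-free Lipschitz bound for the heat flow map of Kim and Milman \cite{KM}. This was extended to all densities with Lipschitz logarithm by Fathi, Mikulincer and Shenfeld \cite{FMS} and by Brigati and Pedrotti \cite{BP}. Gw\'o\'zd\'z \cite{Gw} has recently proved two-sided bounds for the Brenier map in that class. The heat flow arguments use uniform bounds on the Hessian of the logarithm of the density, and no tail condition on $\nu$ short of bounded support provides them \cite[Theorem 1.1]{BP}.

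Hypothesis (\ref{hyp}) is of a different nature from these conditions. On $\R^n$ it reads
\[
\iint e^{\lambda^2\ip{y}{y'}}d\nu(y)d\nu(y')\le M^2 .
\]
It controls the scalar product of two independent samples from $\nu$, and gives no dimension-free bound on their length or distance. In infinite dimension it allows $\nu$ to vanish on every translate of $H$, as happens for Gaussian multiplicative chaos. Nor does it control the exponential moment of $\|D\log\xi\|_H^2$ used in the perturbation theory of Aida and Shigekawa \cite{AS}. Examples are given in Section \ref{finite}.

\medskip
The proof has two parts. We first build a Lipschitz vector field whose flow decreases both $\mu$ and $\rho$ quickly, away from the bulk of $\mu$. It comes from the Brenier map of a power $p>2$ of a majorant of $\xi$, read near the midpoint of the displacement interpolation. We then rearrange the mass monotonically along the flow lines. What is left is a bounded Lipschitz density, which a Moser flow removes. The tools that we borrow are credited where they appear.

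Section 2 fixes the notation and lists the known facts that we use. Section 3 contains the preliminary propositions and the main theorem, followed by the converse and by the finite dimensional case.

\section{Framework}

For background on Gaussian measures we refer to \cite{Bogachev} and \cite{J}.

\subsection{The spaces $\G_\lambda$ and Lipschitz shifts}

Let $W$ be a separable Banach space carrying a centered nondegenerate Gaussian measure $\mu$ with Cameron--Martin space $H$, so that $W^*\subset H\subset W$. We write $\|\cdot\|_p$ for the norm of $\LL^p(W,\mu)$, $D$ for the gradient along $H$, and $\mathbb D^{1,p}$ for the corresponding Sobolev space. The stochastic exponential is $\EE(k)(w)=\exp\{\ip wk-\|k\|_H^2/2\}$.

The operator $\Gamma(l)$ multiplies the $i$-th Wiener chaos by $l^i$, so $\Gamma(l)\EE(k)=\EE(lk)$. For $\lambda\ge1$, the space $\G_\lambda$ consists of the $f\in\LL^2(W,\mu)$ for which $\|f\|_{\G_\lambda}:=\|\Gamma(\lambda)f\|_2$ is finite. The Ornstein--Uhlenbeck semigroup is
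\[
P_tf(w)=\Gamma(e^{-t})f(w)=\int_Wf\big(e^{-t}w+\sqrt{1-e^{-2t}}\,\tilde w\big)d\mu(\tilde w).
\]

Let $W_0$ be a Borel set with $\mu(W_0)=1$ and $W_0+H=W_0$. A Borel map $T:W_0\to W_0$ is an \emph{$L$-Lipschitz shift} if $T(w)-w\in H$ and the upper bound in (\ref{bilip}) holds for all $w\in W_0$ and $k\in H$. It is an \emph{$L$-bi-Lipschitz shift} if it is bijective and $T^{-1}$ is an $L$-Lipschitz shift as well.

\subsection{The $\alpha$-products}

For $0\le\alpha\le1$, the product $\circ_\alpha$ of \cite{DLS} is determined by $\EE(h)\circ_\alpha\EE(k)=e^{\alpha\ip hk_H}\EE(h+k)$. Let $\mathcal T$ be the space of real valued finite linear combinations of the functions $e^{i\ip wh}$, $h\in W^*$. For these functions the rule becomes
\begin{equation}\label{trig}
e^{i\ip wh}\circ_\alpha e^{i\ip wk}=e^{(1-\alpha)\ip hk_H}e^{i\ip w{h+k}} .
\end{equation}
The elements of $\mathcal T$ are bounded and continuous, so they can be integrated against any probability measure. They are dense in $\mathbb D^{1,p}$ for $1\le p<\infty$.

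\subsection{Finite dimensional tools}

On $\R^n$ the letter $\mu$ denotes the standard Gaussian measure and $Z$ a random vector with law $\mu$. Matrices carry the operator norm. For a vector field $u$ we put $\delta u(x)=\ip x{u(x)}-\operatorname{div}u(x)$. Then $\partial_tP_tf=-\delta\nabla P_tf$ and $\nabla P_tf=e^{-t}P_t\nabla f$. We use four facts.

\medskip\noindent
(F1) If $f$ is Lipschitz, then $\RR f:=\int_0^\infty\nabla P_tf\,dt$ is a $C^1$ field with
\[
\delta\RR f=f-\int fd\mu,\qquad|\RR f|\le\operatorname{Lip}f,\qquad\|\nabla\RR f\|\le\operatorname{Lip}f,\qquad\|\RR f\|_2\le\|f\|_2 .
\]
This follows from $\|\nabla^2P_tf\|\le e^{-2t}(1-e^{-2t})^{-1/2}\operatorname{Lip}f$ and from the chaos expansion.

\medskip\noindent
(F2) If $f$ lies in the $i$-th chaos and $q\ge2$, then $\|f\|_q\le(q-1)^{i/2}\|f\|_2$ \cite[Chapter 5]{J}.

\medskip\noindent
(F3) For every Borel set $\Omega$, $\int e^{\operatorname{dist}(x,\Omega)^2/4}d\mu(x)\le1/\mu(\Omega)$ \cite{Maurey}.

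\medskip\noindent
(F4) Let $F:\R^n\to\R$ be convex and let $e^F\mu$ be a probability measure with finite second moment. The Brenier map $R$ from $e^F\mu$ to $\mu$, which is the gradient of a convex function, is $1$-Lipschitz. This is Caffarelli's theorem \cite{Caffarelli}; a statement without smoothness assumptions is contained in \cite[Corollary 3.6]{Gw}. By \cite[Theorem 4.4]{McCann}, for almost every $z$ the symmetric matrix $\nabla R(z)$ has eigenvalues $r_i\in\,]0,1]$ and
\begin{equation}\label{MA}
F(z)-\frac{|z|^2}2=-\frac{|R(z)|^2}2+\sum_i\log r_i .
\end{equation}

\section{Main results}

We first settle the range of validity of (\ref{dls}). Let $\mu_s$ be the image of $\mu$ under $w\mapsto\sqrt s\,w$.

\begin{proposition}\label{wick}
Let $0\le\alpha<1$ and $s\ge(1-\alpha)/2$. For every probability measure $\nu$ on $W$, the measure $\rho=\mu_s\star\nu$ satisfies
\[
0\le\int_Wf^2d\rho-\int_Wf\circ_\alpha f\,d\rho\le(1-\alpha)\int_W\|Df\|_H^2d\rho,\qquad f\in\mathcal T .
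\]
If $0<s<(1-\alpha)/2$ and $\nu$ is the Dirac mass at $0$, the upper bound fails with any constant in place of $1-\alpha$.
\end{proposition}

\begin{proof}
Put $c=1-(1-\alpha)/s\in[-1,1]$. Let $G,G'$ be jointly Gaussian, each with law $\mu$, with correlation $c$. Let $Y$ be independent of them, with law $\nu$. Comparing characteristic functions with (\ref{trig}) gives
\[
\int_Wf\circ_\alpha f\,d\rho=\E\big[f(Y+\sqrt sG)f(Y+\sqrt sG')\big].
\]
Given $Y$, let $g_i$ be the chaos components of $w\mapsto f(Y+\sqrt sw)$. The difference to be estimated equals $\E\sum_i(1-c^i)\|g_i\|_2^2$. We conclude from $0\le1-c^i\le i(1-c)$ and $\E\sum_ii\|g_i\|_2^2=s\int\|Df\|_H^2d\rho$.

For the last assertion take $f(w)=\sin\ip wh$ and put $b=\|h\|_H^2$. The difference equals
\[
\tfrac12\big(1-e^{-(1-\alpha)b}\big)+\tfrac12\big(e^{(1-\alpha)b}-1\big)e^{-2sb}.
\]
This grows exponentially in $b$, while $\|Df\|_H^2\le b$.
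\end{proof}

\begin{remark}
Under the hypothesis of \cite{DLS}, the three terms of (\ref{dls}) are shown there to be continuous on $\mathbb D^{1,3+\alpha}$. So the case $s=1$ of the proposition contains their theorem.
\end{remark}

We turn to the transport map. The next proposition produces the basic vector field. It uses McCann's displacement interpolation \cite{McCann}, and it compares a logarithmic determinant with a divergence in the manner of \cite{CE}. The role of the value $1/2$ was suggested by the convexity theorem of W.-K. Chen \cite{Chen}, which is not needed in the proof.

\begin{proposition}\label{midpoint}
Let $F:\R^n\to\R$ be convex with $\int(1+|x|^2)e^Fd\mu<\infty$, and let $0<a<1/2$. There is a $2$-Lipschitz gradient field $v=\nabla\psi$ such that, for almost every $x$,
\[
\delta v(x)\ge F\big(x+av(x)\big)+\Big(\frac12-a\Big)|v(x)|^2-\log\int e^Fd\mu .
\]
\end{proposition}

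\begin{proof}
We may assume $\int e^Fd\mu=1$. Take $R$ from (F4). The map $J=(1-a)I+aR$ is a gradient with $(1-a)I\le\nabla J\le I$, hence a bi-Lipschitz bijection of $\R^n$. Put $v=(I-R)\circ J^{-1}$. If $x=J(z)$, then $z=x+av(x)$ and $R(z)=z-v(x)$.

For almost every $x$ the matrix $\nabla v(x)$ is symmetric, and its eigenvalues satisfy
\[
0\le\frac{1-r_i}{1-a+ar_i}\le\frac{2(1-r_i)}{1+r_i}\le\min\{2,-\log r_i\}.
\]
Thus $v$ is a $2$-Lipschitz gradient and $\operatorname{div}v(x)\le-\sum_i\log r_i$. By (\ref{MA}),
\[
F(z)-\sum_i\log r_i=\frac{|z|^2-|R(z)|^2}2=\ip x{v(x)}-\Big(\frac12-a\Big)|v(x)|^2 ,
\]
and the claim follows.
\end{proof}

The function $\delta v$ need not be continuous, so $v$ will have to be smoothed by $P_t$. The next estimate controls the effect of this smoothing without using the size of $|y|$. Its proof uses Eldan's stochastic localization \cite{Eldan}, in the form of \cite{EM}, and the pigeonhole choice of time familiar from pinning arguments.

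\begin{proposition}\label{stability}
Let $\eta$ be a probability measure on $\R^n$ with mean $m$, such that $e^{\varepsilon|y|^2}$ is $\eta$-integrable for some $\varepsilon>0$. Let $\sigma>0$ and suppose that
\[
Q:=\frac2\sigma\log\iint e^{2\sigma\ip y{y'}}d\eta(y)d\eta(y')<+\infty .
\]
Then $|m|^2\le Q$. Moreover, for $0<s\le\sigma$ and $b\in\LL^2(\mu;\R^n)$,
\begin{equation}\label{stab}
\E\log\int e^{\ip y{\sqrt sZ+b(Z)}-s|y|^2/2}d\eta(y)\ge\ip m{\E b(Z)}-\sqrt{2sQ/\sigma}\,\|b\|_2-sQ .
\end{equation}
\end{proposition}

\begin{proof}
Put $\Lambda(x,t)=\log\int e^{\ip xy-t|y|^2/2}d\eta(y)$. This function is convex in $x$ and satisfies $2\partial_t\Lambda+\Delta\Lambda+|\nabla\Lambda|^2=0$. Let $X_t=tY+\tilde B_t$, where $Y$ has law $\eta$ and $\tilde B$ is an independent Brownian motion. The law of $Y$ given $(X_r)_{r\le t}$ is
\[
d\eta_t(y)=e^{\ip{X_t}y-t|y|^2/2-\Lambda(X_t,t)}d\eta(y).
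\]
Hence $\E\eta_t=\eta$, and the mean $m_t=\nabla\Lambda(X_t,t)$ of $\eta_t$ is a square integrable martingale. The innovation $B_t=X_t-\int_0^tm_rdr$ is a Brownian motion in the filtration of $X$ \cite[Chapter 7]{LS}. It\^o's formula and Jensen's inequality give
\begin{equation}\label{ito}
\frac12\int_0^t\E|m_r|^2dr=\E\Lambda(X_t,t)\le\log\E e^{\Lambda(X_t,t)}=\log\iint e^{t\ip y{y'}}d\eta\, d\eta .
\end{equation}
Since $\E|m_r|^2$ is nondecreasing, the choice $t=2\sigma$ shows that $\E|m_r|^2\le Q$ for $r\le\sigma$. In particular $|m|^2\le Q$.

The interval $[0,\sigma]$ contains at least $\sigma/(2s)$ consecutive intervals of length $s$. Martingale increments are orthogonal, so one of these intervals, say $[t,t+s]$, satisfies
\[
\E|m_{t+s}-m_t|^2\le2sQ/\sigma .
\]
Realize $Z$ as $(B_{t+s}-B_t)/\sqrt s$, which is independent of $\eta_t$. By concavity of the logarithm, the left hand side of (\ref{stab}) does not increase when $\eta$ is replaced by $\eta_t$. It is therefore at least
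\[
\E\Big[\Lambda\Big(X_{t+s}+b(Z)-\int_t^{t+s}m_rdr,\;t+s\Big)-\Lambda(X_t,t)\Big].
\]
By (\ref{ito}) we have $\E\Lambda(X_{t+s},t+s)\ge\E\Lambda(X_t,t)$. So convexity bounds the last display from below by
\[
\E\Big\langle m_{t+s},\,b(Z)-\int_t^{t+s}m_rdr\Big\rangle\ge\E\ip{m_t}{b(Z)}-\sqrt{2sQ/\sigma}\,\|b\|_2-sQ .
\]
Finally, $\E\ip{m_t}{b(Z)}=\ip m{\E b(Z)}$ by independence.
\end{proof}

We now describe the fields that we need. Fix $K\ge1$, $0<\theta<1$ and $c_0\ge0$. A $C^1$ field $u$ on $\R^n$ is \emph{admissible} for $V\in C^1(\R^n)$ if $A:=\delta u+c_0$ is $C^1$ and, everywhere,
\begin{equation}\label{adm}
\|\nabla u\|\le K,\qquad|u|^2+|\nabla A|^2+|\nabla V|^2+|V|\le KA,\qquad\ip u{\nabla V}\le\theta A .
\end{equation}
For fixed $V$ these conditions are convex in $u$. They are preserved when $c_0$ is increased and when unused coordinates are added.

Assume (\ref{hyp}). Fix an orthonormal basis $e_1,e_2,\dots$ of $H$ contained in $W^*$, and use the coordinates $x_i=\ip w{e_i}$. Let $\nu_j$ be the law of $(x_1,\dots,x_j)$ under $\nu$, also regarded as a measure on $\R^n$ for $n\ge j$. Put
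\[
\xi_{j,l}(x)=\int\EE(ly)(x)\,d\nu_j(y),\qquad\xi_j=\xi_{j,1},\qquad V_j=\log\xi_j .
\]
The function $\xi_{j,l}$ is positive, smooth and log-convex in $x$, continuous in $l$, and at most $e^{|x|^2/2}$. For fixed $l$ it is a martingale in $j$. The function $\xi_j$ is the conditional expectation of $\xi$ given $x_1,\dots,x_j$. For $0\le l\le\lambda$ we have $\xi_{j,l}=\Gamma(l)\xi_j$. For $l>1$ this holds because both sides have the same image under $\Gamma(1/l)$, which is injective on $\LL^1(\R^j,\mu)$, as one sees from characteristic functions. In particular $\|\xi_{j,\lambda}\|_2\le M$.

\begin{proposition}\label{field}
Assume (\ref{hyp}). There are $K,\theta,c_0$, depending only on $\lambda$ and $M$, such that for every $n$ some field on $\R^n$ is admissible for all of $V_1,\dots,V_n$.
\end{proposition}

\begin{proof}
The letter $C$ denotes constants that depend only on $\lambda$ and $M$. The index $j$ ranges over $1,\dots,n$.

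\medskip\noindent
\emph{Step 1: pointwise bounds on $V_j$.} Put $\sigma=(\lambda^2-1)/3$ and
\[
\zeta_{j,t}(x)=\int e^{\ip xy-(1+t)|y|^2/2}d\nu_j(y),
\]
\[
\Xi_{j,t}(x)=\E\,\zeta_{j,t}(x+\sqrt tZ)^2=\iint e^{t\ip y{y'}}\EE(y)(x)\EE(y')(x)\,d\nu_j(y)d\nu_j(y').
\]
We have $\zeta_{j,t}(x+k)=\E[\zeta_{j,t+s}(x+\sqrt sZ)\,\EE(k/\sqrt s)(Z)]$. The Cauchy--Schwarz inequality then gives a form of Wang's Harnack inequality \cite{Wang}:
\begin{equation}\label{harnack}
\Xi_{j,t}(x+k)\le e^{|k|^2/s}\,\Xi_{j,t+s}(x).
\end{equation}
Since $\zeta_{j,3\sigma}(x)=\xi_{j,\lambda}(x/\lambda)$, Doob's inequality gives $\int\max_j\Xi_{j,3\sigma}\,d\mu\le4M^2$. Thus the closed convex set
\[
\Omega_1=\{\max_j\Xi_{j,3\sigma}\le32M^4\}
\]
has measure at least $1-1/(8M^2)$.

Let $\Omega=\{\min_j\xi_j\ge1/2\}$. Stopping the martingale when it falls below $1/2$ shows that $\int_{\Omega^c}\xi_nd\mu\le1/2$. Hence $1/2\le\int_\Omega\xi_nd\mu\le M\mu(\Omega)^{1/2}$, and $\Omega_2=\Omega\cap\Omega_1$ has measure at least $1/(8M^2)$.

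Put $d(x)=\operatorname{dist}(x,\Omega_1)$. The function $d^2$ is convex and has a $2$-Lipschitz gradient. By (\ref{harnack}), both $2V_j=\log\Xi_{j,0}$ and $\log\Xi_{j,2\sigma}$ are at most $C(1+d^2)$. Proposition \ref{stability} applies to the measure
\[
d\eta_{j,x}(y)=\xi_j(x)^{-1}\EE(y)(x)\,d\nu_j(y).
\]
Its mean is $\nabla V_j(x)$, and its constant $Q$ is $Q_j(x)=\frac2\sigma\big(\log\Xi_{j,2\sigma}(x)-2V_j(x)\big)$.

On $\Omega_2$ we obtain $|\nabla V_j|^2\le Q_j\le C$. By convexity, $V_j\ge-\log2-C\operatorname{dist}(\cdot,\Omega_2)$ everywhere. Mollifying this distance and using (F3), we find a smooth $\ell\ge0$ with
\[
V_j\ge-\ell\ \text{ for all }j,\qquad|\nabla\ell|\le C,\qquad\int\ell\,d\mu\le C .
\]
Consequently
\begin{equation}\label{Vbound}
|V_j|+|\nabla V_j|^2+Q_j\le C\Sigma_0,\qquad\Sigma_0:=1+d^2+\ell .
\end{equation}

\medskip\noindent
\emph{Step 2: a first field.} Since $\lambda>1$, we can fix numbers depending only on $\lambda$ such that
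\[
2<p<q,\qquad l_1>1,\qquad l_1\sqrt{q-1}<\lambda,\qquad1/p<a<1/2 .
\]
Let $\xi^*=\max_j\sup_{0\le l\le l_1}\xi_{j,l}$. This function is finite and log-convex, and $\xi^*\ge1$ because $\xi_{j,0}=1$. The $i$-th chaos component of $\xi_n$ has $\LL^2$ norm at most $M\lambda^{-i}$. So (F2) gives
\[
\Big\|\sup_{0\le l\le l_1}\xi_{n,l}\Big\|_q\le M\sum_{i\ge0}\big(l_1\sqrt{q-1}/\lambda\big)^i\le C,
\]
and Doob's inequality gives $\|\xi^*\|_q\le C$.

Fix $\kappa>0$ with $2\kappa\le1/2-a$ and $16\kappa<1-p/q$, and put $F=p\log\xi^*+4\kappa d^2$. By H\"older's inequality and (F3), $\|e^F\|_{1+\varepsilon}\le C$ for some $\varepsilon>0$. Let $v=\nabla\psi$ be the field of Proposition \ref{midpoint}, and put
\[
G(x)=\log\xi^*\big(x+av(x)\big)\ge0 .
\]
Since $d(x+av)^2\ge d(x)^2/2-|v|^2/4$, we have almost everywhere
\begin{equation}\label{dv}
\delta v\ge pG+2\kappa d^2+\kappa|v|^2-C .
\end{equation}

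\medskip\noindent
\emph{Step 3: smoothing.} Let $0<\tau\le1$ satisfy $e^\tau\le l_1$ and $e^{2\tau}-1\le\sigma$. Until $\tau$ is fixed, the constants $C$ do not depend on it. Write $\bar P=\tau^{-1}\int_0^\tau P_t\,dt$, and define $u=u_1+u_2+u_3$ by
\[
u_1=\nabla\bar P\psi,\qquad u_2=\kappa\nabla\int_0^\tau\Big(1-\frac t\tau\Big)P_t(d^2)\,dt,\qquad u_3=(p+1)\RR\ell .
\]
For $t>0$, the operator $P_t$ maps bounded functions to continuous ones. Together with (F1), this shows that the three fields are $C^1$ and that $\|\nabla u\|\le C$. Their divergences are
\begin{equation}\label{divs}
\begin{gathered}
\delta u_1=\bar P(\delta v)=\frac{\psi-P_\tau\psi}\tau,\qquad\delta u_2=\kappa\big(d^2-\bar P(d^2)\big),\\
\delta u_3=(p+1)\Big(\ell-\int\ell\,d\mu\Big).
\end{gathered}
\end{equation}
Put $\Sigma=\Sigma_0+\bar P(d^2+|v|^2)$. Then
\begin{equation}\label{sizes}
|u_1|\le\sqrt\Sigma,\qquad|u_2|\le2\tau\sqrt\Sigma,\qquad|u_3|\le C .
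\end{equation}
From (\ref{dv}) and (\ref{divs}) we get, at every point,
\begin{equation}\label{du}
\delta(u_1+u_2)\ge-C,\qquad\delta u\ge p\,\bar PG+p\,\ell+\kappa\Sigma-C .
\end{equation}

Next we bound $\bar PG$ from below. Fix $x$, $j$ and $0<t\le\tau$. Put $s=e^{2t}-1$, $Z_t=e^{-t}(x+\sqrt sZ)$ and $b(Z)=ae^tv(Z_t)$. Then
\[
G(Z_t)\ge\log\xi_{j,e^t}\big(Z_t+av(Z_t)\big)=V_j(x)+\log\int e^{\ip y{\sqrt sZ+b(Z)}-s|y|^2/2}d\eta_{j,x}(y).
\]
Take expectations and apply (\ref{stab}) and (\ref{Vbound}). At the point $x$ this gives
\[
P_tG\ge V_j+ae^t\ip{\nabla V_j}{P_tv}-C\sqrt\tau\,\big(\Sigma_0+P_t|v|^2\big).
\]
Replacing $e^t$ by $e^{-t}$ only changes the constant $C$. Averaging in $t$, we obtain
\[
\bar PG\ge V_j+a\ip{\nabla V_j}{u_1}-C\sqrt\tau\,\Sigma .
\]
Insert this in (\ref{du}), and use $V_j+\ell\ge0$, (\ref{Vbound}) and (\ref{sizes}). The result is
\[
\delta u\ge pa\ip{\nabla V_j}u+(\kappa-C\sqrt\tau)\Sigma-C\sqrt\Sigma-C .
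\]
Now fix $\tau$, depending only on $\lambda$ and $M$, so that $C\sqrt\tau\le\kappa/2$. Then $\delta u\ge pa\ip{\nabla V_j}u-C$. Since $G\ge0$, (\ref{du}) also gives $\delta u\ge\kappa\Sigma-C$.

By (\ref{du}) and (\ref{divs}), the function $\tilde A=\delta(u_1+u_2)+C$ is nonnegative and has a $C$-Lipschitz gradient. This implies $|\nabla\tilde A|^2\le C\tilde A$. The function $A=\delta u+c_0$ differs from $\tilde A+(p+1)\ell$ by a constant, so it is $C^1$. For $c_0$ large enough,
\[
A\ge\tilde A+1,\qquad A\ge\kappa\Sigma,\qquad A\ge pa\ip u{\nabla V_j}.
\]
The first bound gives $|\nabla A|^2\le CA$. Together with (\ref{Vbound}) and (\ref{sizes}), this proves (\ref{adm}) with $\theta=1/(pa)<1$.
\end{proof}

The last preliminary result turns an admissible field into a transport map. It does not use convexity of $V$.

\begin{proposition}\label{transport}
Let $e^V\mu$ be a probability measure on $\R^n$ and let $u$ be admissible for $V$. There is a $C^1$ diffeomorphism $T$ of $\R^n$ that maps $\mu$ to $e^V\mu$ and satisfies
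\[
\|\nabla T\|\le L,\qquad\|\nabla T^{-1}\|\le L,\qquad\int|T(x)-x|^2d\mu(x)\le L,
\]
where $L$ depends only on $K,\theta,c_0$.
\end{proposition}

\begin{proof}
Here $C$ depends only on $K,\theta,c_0$, and $f\asymp g$ means $C^{-1}g\le f\le Cg$. By increasing $c_0$ we may assume that $(1-\theta)A\ge6K$.

\medskip\noindent
\emph{Step 1: integrals along the flow.} Let $(\phi_s)_{s\in\R}$ be the flow of $u$. Put
\[
a(s)=A(\phi_s(x)),\qquad\Theta(s,x)=\int_0^sa(t)\,dt .
\]
By (\ref{adm}), $\|\nabla\phi_s\|\le e^{K|s|}$ and $|a'|\le Ka$. Therefore
\begin{equation}\label{grad}
e^{-K|s|}\le\frac{a(s)}{A(x)}\le e^{K|s|},\qquad|\nabla(V\circ\phi_s)|+|\nabla_x\Theta|\le Ce^{2K|s|}\sqrt{A(x)} .
\end{equation}
For $U\in\{0,V\}$ define
\[
I_U(x)=\int_0^\infty e^{U(\phi_s(x))-\Theta(s,x)}ds .
\]
For $s\ge0$, (\ref{adm}) gives $-K\Theta\le U(\phi_s(x))-U(x)\le\theta\Theta$, and we have $(1-\theta)\Theta\ge6Ks$. With (\ref{grad}) we find
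\begin{align*}
\int_0^\infty e^{2Ks-(1-\theta)\Theta}ds&\le\frac1{A(x)}\int_0^\infty a(s)e^{-(1-\theta)\Theta/2}ds=\frac2{(1-\theta)A(x)},\\
\int_0^\infty e^{-(1+K)\Theta}ds&\ge\frac1{A(x)}\int_0^\infty a(s)e^{-(2+K)\Theta}ds=\frac1{(2+K)A(x)} .
\end{align*}
The integrand of $I_U$ and its gradient are $O(e^{-4Ks})$, locally uniformly in $x$. So $I_U$ is $C^1$, and the two estimates yield
\begin{equation}\label{I}
I_U\asymp e^U/A,\qquad|\nabla\log I_U|\le C\sqrt A .
\end{equation}

\medskip\noindent
\emph{Step 2: rearrangement along flow lines.} We define $r(x)\in\R$ by
\begin{equation}\label{r}
\int_{r(x)}^\infty e^{V(\phi_s(x))-\Theta(s,x)}ds=\int_0^\infty e^{-\Theta(s,x)}ds .
\end{equation}
This equation says that $\Psi(r(x),x)=0$, where
\[
\Psi(s,x)=\log I_V(\phi_s(x))-\Theta(s,x)-\log I_0(x).
\]
We have $-\partial_s\Psi=(e^V/I_V)(\phi_s(x))\asymp a(s)$. Hence $r$ exists, is unique and is $C^1$. Moreover,
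\begin{equation}\label{Thetar}
|\Theta(r(x),x)|\le C|\Psi(0,x)|\le CA(x).
\end{equation}

We claim that $r$ is bounded. For $s$ between $0$ and $r(x)$, the numbers $\Psi$ and $\Theta$ have the same sign. So (\ref{I}), (\ref{grad}) and $|V|\le KA$ give
\[
|\Theta|\le|\Psi+\Theta|\le Ka(s)+K|s|+C\le Ca(s)+|\Theta|/6 .
\]
If also $|s|\ge1$, then $|\Theta|\ge e^{-K}A(x)$, and therefore $a(s)\ge A(x)/C$. Integrating in $s$ and comparing with (\ref{Thetar}) proves the claim. Implicit differentiation, with (\ref{grad}) and (\ref{I}), now gives
\begin{equation}\label{rbound}
|r|\le C,\qquad|\nabla r|\le C/\sqrt A .
\end{equation}

Put $S(x)=\phi_{r(x)}(x)$. Since $u\circ\phi_s=(\nabla\phi_s)u$, we have
\[
\nabla S=(\nabla\phi_s)|_{s=r}\,(I+u\otimes\nabla r),\qquad|u|\,|\nabla r|\le C .
\]
Equation (\ref{r}) at the point $\phi_t(x)$ can be written as
\[
\int_{t+r(\phi_t(x))}^\infty e^{V(\phi_s(x))-\Theta(s,x)}ds=\int_t^\infty e^{-\Theta(s,x)}ds .
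\]
Differentiate at $t=0$, and then use $\Psi(r(x),x)=0$ and (\ref{I}). This gives
\begin{equation}\label{det}
1+\ip u{\nabla r}=e^{\Theta(r(x),x)-V(S(x))}=\frac{(e^{-V}I_V)(S(x))}{I_0(x)}\asymp\frac{A(x)}{A(S(x))}\asymp1 .
\end{equation}
The inverse of $I+u\otimes\nabla r$ is $I-(1+\ip u{\nabla r})^{-1}u\otimes\nabla r$. Thus $\nabla S$ and its inverse are bounded by $C$. By Hadamard's theorem, $S$ is a diffeomorphism of $\R^n$.

Let $\varphi$ be the Gaussian density. Liouville's formula reads $\varphi(\phi_s)\det\nabla\phi_s=e^{-\Theta+c_0s}\varphi$. Combined with (\ref{det}), it gives
\[
e^{V(S)}\varphi(S)\det\nabla S=g\,\varphi,\qquad g:=e^{c_0r}.
\]
So $S$ maps $g\mu$ to $e^V\mu$, and in particular $\int g\,d\mu=1$.

\medskip\noindent
\emph{Step 3: removing $g$.} By (\ref{rbound}), $g\asymp1$ and $|\nabla g|\le C$. Following Dacorogna and Moser \cite{DM}, put
\[
g_t=1-t+tg,\qquad b_t=\RR g/g_t,\qquad0\le t\le1 .
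\]
By (F1), the field $b_t$ is $C^1$, $|b_t|+\|\nabla b_t\|\le C$, and $\partial_tg_t=\delta(g_tb_t)$. The last identity is the continuity equation for $g_t\mu$. Hence the time one map $\chi$ of $b_t$ sends $\mu$ to $g\mu$. It is $C$-bi-Lipschitz and moves points by at most $C$.

Take $T=S\circ\chi$. The integral bound follows from $|S(x)-x|^2\le CA(x)$ and $\int A\,d\mu=c_0$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $\nu$ be a probability measure on $W$ and let $\lambda>1$. Assume that $\rho=\mu\star\nu$ has a density $\xi$ with respect to $\mu$ and that $\|\xi\|_{\G_\lambda}\le M$. Then $\rho$ is the image of $\mu$ under an $L$-bi-Lipschitz shift $T$ with
\[
\int_W\|T(w)-w\|_H^2\,d\mu(w)\le L ,
\]
where $L$ depends only on $\lambda$ and $M$.
\end{theorem}

\begin{remark}
The choice $\lambda=\sqrt{2/(1+\alpha)}$ covers every measure to which the main theorem of \cite{DLS} applies with $\alpha<1$.
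\end{remark}

\begin{proof}
In finite dimension this follows from Propositions \ref{field} and \ref{transport}. In infinite dimension a weak limit of transport maps need not have the right image measure. We therefore first make the fields converge strongly.

Let $u^{(n)}$ be the field of Proposition \ref{field}, regarded as a map from $W$ to $H$, and let $A^{(n)}=\delta u^{(n)}+c_0$. We take $c_0$ large, as in the proof of Proposition \ref{transport}. We have $\int A^{(n)}d\mu=c_0$. By (\ref{adm}) and the Gaussian Poincar\'e inequality, the pairs $(u^{(n)},A^{(n)})$ are bounded in $\LL^2(\mu;H\times\R)$. Mazur's lemma gives finite convex combinations $(u_n,A_n)$ of the pairs of index at least $n$ which converge in that space. Each field in the $n$-th combination is admissible for $V_n$. Hence so is $u_n$, on a space $\R^{n'}$ with $n'\ge n$.

Apply the construction of Proposition \ref{transport} to $(u_n,V_n)$, and attach the index $n$ to all the objects it produces. Extend the maps to $W$ by letting them act on the first $n'$ coordinates only. Then $T_n$ is an $L$-bi-Lipschitz shift that maps $\mu$ to $\xi_n\mu$.

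Along a subsequence, $u_n$ and $A_n$ converge almost everywhere. So does $V_n$, by martingale convergence, and its limit is finite because $|V_n|\le KA_n$. Let $W_0$ be the set of $w$ such that these three sequences converge at $w+k$ for every $k$ in a fixed countable dense subset of $H$. By the Cameron--Martin theorem, $\mu(W_0)=1$. Along $H$, the maps $u_n$ and $\sqrt{A_n}$ are uniformly Lipschitz, and $|\nabla V_n|^2\le KA_n$. So for $w\in W_0$ the convergence holds at $w+k$ for all $k\in H$, uniformly on compact subsets of $H$. In particular $W_0+H=W_0$.

Fix $w\in W_0$. The limit of $u_n(w+\cdot)$ is a Lipschitz field on $H$. Comparing with its flow through Gronwall's lemma, we see that $\phi_{n,s}(w)-w$ converges in $H$, locally uniformly in $s$. Hence the integrands in (\ref{r}) converge locally uniformly to positive functions. For $s\ge0$ they are bounded by $e^{|V_n(w)|-6s}$. The numbers $r_n(w)$ are bounded, and each of their cluster points solves the limit of equation (\ref{r}), which has at most one solution. Thus $r_n(w)$ converges, and $S_n(w)-w$ converges in $H$.

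The inverse is given by $S_n^{-1}(w)=\phi_{n,r'_n}(w)$, where $|r_n'|\le C$ and
\[
\int_{r'_n}^\infty e^{-\Theta_n(s,w)}ds=\int_0^\infty e^{V_n(\phi_{n,s}(w))-\Theta_n(s,w)}ds .
\]
So $S_n^{-1}(w)-w$ converges in $H$ for the same reason.

The functions $g_n=e^{c_0r_n}$ converge boundedly on $W_0$. By (F1), the fields $\RR g_n$ converge in $\LL^2(\mu;H)$, and they are uniformly Lipschitz along $H$. After passing to a further subsequence and shrinking $W_0$ as above, they converge on $W_0$. Gronwall's lemma then shows that $\chi_n(w)-w$ and $\chi_n^{-1}(w)-w$ converge in $H$ for $w\in W_0$.

All these maps are uniformly Lipschitz along $H$, so limits can be taken in compositions. Therefore $T_n$ and $T_n^{-1}$ converge on $W_0$ to mutually inverse $L$-Lipschitz shifts $T$ and $T^{-1}$. For bounded continuous $f$,
\[
\int_Wf\circ T\,d\mu=\lim_n\int_Wf\circ T_n\,d\mu=\lim_n\int_Wf\xi_n\,d\mu=\int_Wf\,d\rho .
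\]
The integral bound follows from Fatou's lemma.
\end{proof}

In the next statement a \emph{test function} is a $C^1$ function of finitely many elements of $W^*$ which is bounded together with its derivative. We write $\Phi$ for the standard normal distribution function and $\mathcal I=\Phi'\circ\Phi^{-1}$.

\begin{corollary}\label{ineq}
Under the hypotheses of Theorem \ref{main}, the following inequalities hold for test functions $f$.

\smallskip\noindent
{\rm(a)} If $f$ is real valued and $1\le p\le2$, then
\[
\int_Wf^2d\rho-\Big(\int_W|f|^pd\rho\Big)^{2/p}\le L^2(2-p)\int_W\|Df\|_H^2d\rho .
\]
This extends to $\mathbb D^{1,2+2/\lambda^2}$, which is $\mathbb D^{1,3+\alpha}$ when $\lambda^2=2/(1+\alpha)$.

\smallskip\noindent
{\rm(b)} If $0\le f\le1$, then
\[
\mathcal I\Big(\int_Wf\,d\rho\Big)\le\int_W\sqrt{\mathcal I(f)^2+L^2\|Df\|_H^2}\;d\rho .
\]

\noindent
{\rm(c)} If $f$ takes values in a Banach space $E$ and $1\le q<\infty$, then
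\[
\int_W\Big\|f-\int_Wf\,d\rho\Big\|_E^qd\rho\le\Big(\frac{\pi L}2\Big)^q\int_W\int_W\|f'(w)\tilde w\|_E^q\,d\mu(\tilde w)d\rho(w).
\]
\end{corollary}

\begin{proof}
Choose the basis so that $f$ depends only on $x_1,\dots,x_n$. Let $T$ be the diffeomorphism of $\R^n$ given by Proposition \ref{transport} for $V_n$. Apply to $f\circ T$ the case $\rho=\mu$, $L=1$ of the three inequalities, due to Beckner \cite{Beckner}, Bobkov \cite{Bobkov} and Pisier \cite{Pisier} respectively. The chain rule gives (a) and (b).

For (c), note that $\nabla T(x)Z$ has covariance at most $L^2I$. So $LZ$ is distributed as $\nabla T(x)Z$ plus an independent centered vector, and Jensen's inequality applies.

The extension in (a) follows from H\"older's inequality and density, since $\xi\in\LL^{1+\lambda^2}(W,\mu)$ by hypercontractivity.
\end{proof}

\subsection{Necessity of the hypothesis}

The next theorem characterizes the measures $\nu$ whose small dilations lead to a Lipschitz shift of $\mu$.

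\begin{theorem}\label{converse}
Let $\nu$ be any probability measure on $W$. For $t>0$, let $\rho_t$ be the convolution of $\mu$ with the image of $\nu$ under $w\mapsto tw$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] For some $t>0$, the measure $\rho_t$ has a density in $\LL^2(W,\mu)$.
\item[\rm(ii)] For all small $t>0$, it has a density in $\G_\lambda$ for some $\lambda>1$.
\item[\rm(iii)] For all small $t>0$, it is the image of $\mu$ under a bi-Lipschitz shift.
\item[\rm(iv)] For some $t>0$, it is the image of $\mu$ under a Lipschitz shift.
\end{itemize}
If {\rm(i)} holds for $t_0$, then {\rm(ii)} and {\rm(iii)} hold for all $0<t<t_0$.
\end{theorem}

\begin{proof}
For bounded Borel $f$, the integral formula for $P_\tau$ gives
\begin{equation}\label{scale}
\int_WP_\tau f\,d\rho_t=\int_Wf\,d\rho_{te^{-\tau}} .
\end{equation}
Suppose that $\rho_{t_0}=g\mu$ with $g\in\LL^2(W,\mu)$, and let $t<t_0$. By (\ref{scale}), $\rho_t$ has density $\Gamma(t/t_0)g\in\G_{t_0/t}$. So (i) implies (ii). Theorem \ref{main} then gives (iii), which implies (iv).

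Assume (iv), and write the shift as $I+h$. The function $\|h\|_H$ is Lipschitz along $H$. By Gaussian concentration \cite[Section 4.5]{Bogachev}, $e^{\varepsilon\|h\|_H^2}$ is $\mu$-integrable for some $\varepsilon>0$. Choose $\tau$ with $e^{2\tau}-1=1/\varepsilon$. As in (\ref{harnack}), the Cameron--Martin formula and the Cauchy--Schwarz inequality give
\[
|P_\tau f(w+k)|^2\le e^{\varepsilon\|k\|_H^2}P_\tau(f^2)(w),\qquad k\in H .
\]
Take $k=h(w)$ and use (\ref{scale}):
\[
\Big|\int_Wf\,d\rho_{te^{-\tau}}\Big|=\Big|\int_WP_\tau f(w+h(w))\,d\mu(w)\Big|\le\|f\|_2\Big(\int_We^{\varepsilon\|h\|_H^2}d\mu\Big)^{1/2}.
\]
This proves (i).
\end{proof}

The endpoint $t=t_0$, that is $\lambda=1$, cannot be included.

\begin{proposition}\label{endpoint}
There is a probability measure $\nu$ on $\R$ such that $\rho=\mu\star\nu$ has a density in $\G_1=\LL^2(\R,\mu)$ and satisfies no logarithmic Sobolev inequality. In particular, $\rho$ is not a Lipschitz image of $\mu$, and no finite $L$ makes Corollary \ref{ineq}(a) true for all $p$.
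\end{proposition}

\begin{proof}
Let $R_0=0$, and choose an increasing sequence $R_i\ge i$ with $R_i^2\,\Phi(-2R_{i-1}-1)\ge i$. For $i\ge1$ give $R_i$ the mass $p_i=2^{-i}e^{-R_i^2/2}$, and put the remaining mass at $0$. Minkowski's inequality gives $\|\xi\|_2\le\int e^{y^2/2}d\nu\le2$.

Let $i\ge2$ and $b_i=R_i+2R_{i-1}$. Then
\[
\rho([b_i,\infty[)\le e^{-(R_i+R_{i-1})^2/2}+\sum_{j\ge i}p_j\le3p_i .
\]
The function $f(x)=\min\{(x-b_i)^+,1\}$ satisfies
\[
\int(f')^2d\rho\le3p_i,\qquad\int f^2d\rho\ge p_i\,\Phi(-2R_{i-1}-1).
\]
Since $f$ vanishes outside $[b_i,\infty[$, Jensen's inequality gives
\[
\int f^2\log\frac{f^2}{\int f^2d\rho}\,d\rho\ge\log\frac1{3p_i}\int f^2d\rho\ge\frac{i\,p_i}2\ge\frac i6\int(f')^2d\rho .
\]
As $i$ is arbitrary, there is no logarithmic Sobolev inequality. Each of the other two properties would imply one.
\end{proof}

\subsection{The finite dimensional case and examples}\label{finite}

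On $\R^n$ the hypothesis can be read directly on $\nu$.

\begin{corollary}\label{overlap}
Let $\lambda>1$, and let $\nu$ be a probability measure on $\R^n$ with
\begin{equation}\label{second}
\iint e^{\lambda^2\ip y{y'}}d\nu(y)d\nu(y')\le M^2 .
\end{equation}
Then $\rho=\mu\star\nu$ is the image of $\mu$ under an $L$-bi-Lipschitz diffeomorphism, where $L=L(\lambda,M)$ does not depend on $n$. The eigenvalues $\omega_i(\rho)$ of the form $\int|\nabla f|^2d\rho$ on $\LL^2(\R^n,\rho)$, counted with multiplicity, satisfy
\[
L^{-2}\omega_i(\mu)\le\omega_i(\rho)\le L^2\omega_i(\mu)\qquad\text{for all }i.
\]
\end{corollary}

\begin{proof}
Since $\int\EE(y)\EE(y')d\mu=e^{\ip y{y'}}$, the left hand side of (\ref{second}) equals $\|\xi\|_{\G_\lambda}^2$. Propositions \ref{field} and \ref{transport} give the map $T$. The operator $f\mapsto f\circ T$ is unitary from $\LL^2(\R^n,\rho)$ to $\LL^2(\R^n,\mu)$, and it changes the form by a factor between $L^{-2}$ and $L^2$. The min-max principle concludes the proof, as in \cite{Milman}.
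\end{proof}

We close with two examples that separate (\ref{hyp}) from conditions on the size of $y$ or of $D\log\xi$.

\begin{remark}
Let $H=\ell^2$ and $W=\{w:\sum_ii^{-2}w_i^2<\infty\}$. Fix $0<\beta<1$, and let $\nu$ be the law of
\[
Y_\vartheta=\beta\sum_{i\ge1}\frac{\cos(i\vartheta)\,e_{2i-1}+\sin(i\vartheta)\,e_{2i}}{\sqrt i},
\]
where $\vartheta$ is uniform on the circle. Then
\[
\|\xi_{2n}\|_{\G_\lambda}^2=\frac1{2\pi}\int_{-\pi}^\pi\exp\Big\{\lambda^2\beta^2\sum_{i\le n}\frac{\cos(i\vartheta)}i\Big\}d\vartheta .
\]
The sums in the exponent are at most $\log(1/|\vartheta|)+C$, uniformly in $n$. So the martingale $\xi_{2n}$ is bounded in $\G_\lambda$ for $1<\lambda<1/\beta$, and (\ref{hyp}) holds. Its limit $\xi$ is the total mass of Gaussian multiplicative chaos on the circle, and Theorem \ref{main} applies throughout the square integrable phase $\beta<1$.

On the other hand, $\|Y_\vartheta-Y_{\vartheta'}\|_H=\infty$ whenever $\vartheta\ne\vartheta'$. Thus $\nu$ vanishes on every translate of $H$, and no moment condition on $\|y\|_H$ or $\|y-y'\|_H$ holds for any dilation of $\nu$.
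\end{remark}

\begin{remark}
Perturbation criteria of Aida--Shigekawa type \cite{AS} require a bound on $\int e^{c|\nabla\log\xi|^2}d\mu$ with $c>1/2$. Let $1<\lambda^2<3/2$ and $R=\sqrt{\log n}/\lambda$, and let $\nu$ be uniform on $\{Re_1,\dots,Re_n\}$. Then (\ref{second}) holds with $M^2=2$ for all $n$.

Fix $t$ with $\lambda^2+1/2<t<2$, and consider the sets
\[
\Big\{x_i\ge tR,\ \ \sum_{j\ne i}\EE(Re_j)(x)\le2n\Big\},\qquad i=1,\dots,n .
\]
Each has measure at least $\Phi(-tR)/2$. On the $i$-th set $\EE(Re_i)/n\ge e^{(t-1/2-\lambda^2)R^2}$, which tends to infinity. So the sets are disjoint for large $n$, and $|\nabla\log\xi|\ge(1-o(1))R$ on each of them. Therefore
\[
\int e^{|\nabla\log\xi|^2/2}d\mu\ge\exp\Big\{\Big(\lambda^2+\frac12-\frac{t^2}2-o(1)\Big)R^2\Big\}.
\]
For $t$ close to $\lambda^2+1/2$ this tends to infinity with $n$, while the constant of Corollary \ref{overlap} stays fixed.
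\end{remark}

\begin{thebibliography}{99}

\bibitem{AS} S. Aida and I. Shigekawa, Logarithmic Sobolev inequalities and spectral gaps: perturbation theory, \emph{J. Funct. Anal.} \textbf{126} (1994) 448--475.

\bibitem{BGMZ} J.-B. Bardet, N. Gozlan, F. Malrieu and P.-A. Zitt, Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence, \emph{Bernoulli} \textbf{24} (2018) 333--353.

\bibitem{Beckner} W. Beckner, A generalized Poincar\'e inequality for Gaussian measures, \emph{Proc. Amer. Math. Soc.} \textbf{105} (1989) 397--400.

\bibitem{Bobkov} S. G. Bobkov, An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space, \emph{Ann. Probab.} \textbf{25} (1997) 206--214.

\bibitem{Bogachev} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, Providence, 1998.

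\bibitem{BP} G. Brigati and F. Pedrotti, Heat flow, log-concavity, and Lipschitz transport maps, \emph{arXiv:2404.15205}.

\bibitem{Caffarelli} L. A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, \emph{Comm. Math. Phys.} \textbf{214} (2000) 547--563.

\bibitem{CCN} H.-B. Chen, S. Chewi and J. Niles-Weed, Dimension-free log-Sobolev inequalities for mixture distributions, \emph{J. Funct. Anal.} \textbf{281} (2021) 109236.

\bibitem{Chen} W.-K. Chen, A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses, \emph{arXiv:2311.08351}.

\bibitem{CE} D. Cordero-Erausquin, Some applications of mass transport to Gaussian-type inequalities, \emph{Arch. Ration. Mech. Anal.} \textbf{161} (2002) 257--269.

\bibitem{DM} B. Dacorogna and J. Moser, On a partial differential equation involving the Jacobian determinant, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} \textbf{7} (1990) 1--26.

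\bibitem{DLS} P. Da Pelo, A. Lanconelli and A. I. Stan, An extension of the Beckner's type Poincar\'e inequality to convolution measures on abstract Wiener spaces, \emph{arXiv:1409.5861}.

\bibitem{EM} A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization, \emph{IEEE Trans. Inform. Theory} \textbf{68} (2022) 7423--7426.

\bibitem{Eldan} R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, \emph{Geom. Funct. Anal.} \textbf{23} (2013) 532--569.

\bibitem{FMS} M. Fathi, D. Mikulincer and Y. Shenfeld, Transportation onto log-Lipschitz perturbations, \emph{arXiv:2305.03786}.

\bibitem{Gw} M. Gw\'o\'zd\'z, Caffarelli estimates under Lipschitz perturbations, \emph{arXiv:2609.04052}.

\bibitem{J} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, Cambridge, 1997.

\bibitem{KM} Y.-H. Kim and E. Milman, A generalization of Caffarelli's contraction theorem via (reverse) heat flow, \emph{Math. Ann.} \textbf{354} (2012) 827--862.

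\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I}, second edition, Springer, Berlin, 2001.

\bibitem{Maurey} B. Maurey, Some deviation inequalities, \emph{Geom. Funct. Anal.} \textbf{1} (1991) 188--197.

\bibitem{McCann} R. J. McCann, A convexity principle for interacting gases, \emph{Adv. Math.} \textbf{128} (1997) 153--179.

\bibitem{MS} D. Mikulincer and Y. Shenfeld, On the Lipschitz properties of transportation along heat flows, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. \textbf{2327}, Springer, 2023.

\bibitem{Milman} E. Milman, Spectral estimates, contractions and hypercontractivity, \emph{J. Spectr. Theory} \textbf{8} (2018) 669--714.

\bibitem{Pisier} G. Pisier, Probabilistic methods in the geometry of Banach spaces, \emph{Lecture Notes in Math.} \textbf{1206} (1986) 167--241.

\bibitem{Wang} F.-Y. Wang, Logarithmic Sobolev inequalities on noncompact Riemannian manifolds, \emph{Probab. Theory Related Fields} \textbf{109} (1997) 417--424.

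\bibitem{WW} F.-Y. Wang and J. Wang, Functional inequalities for convolution probability measures, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{52} (2016) 898--914.

\bibitem{Z} D. Zimmermann, Logarithmic Sobolev inequalities for mollified compactly supported measures, \emph{J. Funct. Anal.} \textbf{265} (2013) 1064--1083.

\end{thebibliography}
\end{document}
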